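\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\VR}{\textsf{VR}}
\newcommand{\HR}{\textsf{HR}}
\newcommand{\PRP}{\mathsf{PRP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Count}{\mathrm{Count}}
\newcommand{\add}{\mathsf{add}}
\newcommand{\relab}{\mathsf{relab}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\lift}{\mathsf{lift}}
\newcommand{\new}{\mathsf{new}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\away}{\mathsf{away}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\pre}[1]{{}^{\bullet}#1}
\newcommand{\post}[1]{#1^{\bullet}}
\newcommand{\runin}[1]{\medskip\noindent\emph{#1.}\ }

\begin{document}

\title{A Short Reduction of Parametric Reachability from
Vertex-Replacement to Hyperedge-Replacement Grammars}
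\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Iosif, Sangnier and Villani proved that, for networks of finite-state
processes communicating by binary rendezvous, the parametric
reachability problem for vertex-replacement (\VR) grammars reduces
effectively to that for hyperedge-replacement (\HR) grammars. The
target is an arithmetic formula over the numbers of processes in each
state, and the reduction leaves it unchanged. We give a short,
self-contained proof of this theorem. Instead of routing requests and
acknowledgements, we let the state of a process travel up and down a
forest of relays, by a single rule and its inverse. Correctness follows
from one invariant: the processes occupy disjoint paths of the forest.
\end{abstract}

\section{Introduction}

Large networks are usually assembled by repeating a few patterns, and
one would like to verify a design once, for all its sizes. Graph
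grammars describe such families of networks by finitely many rules.
Verification methods are available for \emph{hyperedge-replacement}
(\HR) grammars and related formalisms~\cite{BISV25,BIS23}, but these
grammars generate only families of bounded tree-width. Cliques, or the
completely connected layers of switches in a datacenter, call for the
more expressive \emph{vertex-replacement} (\VR) grammars~\cite{CE12}.

Iosif, Sangnier and Villani~\cite[Theorem~1]{ISV25} connected the two
settings. For finite-state processes with binary rendezvous, they
reduced the parametric reachability problem ($\PRP$) for \VR{} grammars
to $\PRP$ for \HR{} grammars, keeping the arithmetic formula that
specifies the target. Their proof, the only one we know of, implements
each rendezvous by a protocol. Every observable transition is split
into an attempt and a commit, and has its own type of router, which
forwards requests and returns acknowledgements. Since the state of a
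process in mid-protocol must be inferred from the routers, the analysis
needs an invariant on pending requests and a three-case correspondence
between markings, which is then checked for each phase of the protocol.

\runin{Contribution}
We prove the same theorem without such a protocol. The state of a
process moves from a vertex to its parent in a forest, leaving a mark
behind, and it can move back onto that mark. Two states that arrive at
the ends of an edge perform the \emph{original} rendezvous there. Thus
every process is, at all times, in one of its original states, stored
at exactly one vertex, so that counting is immediate. The proof
consists of a structural induction that builds the forest
(Lemma~\ref{lem:encode}) and a simulation argument
(Lemma~\ref{lem:simulate}). It uses no external result.

The construction needs one type of relay in all and one relay per port
label at each level, whereas \cite{ISV25} needs one of each per
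observable transition. In exchange, a relay stores a process state,
while a router of \cite{ISV25} has only four places. Also, a state may
move up and down forever, so we do not obtain the correspondence
between \emph{infinite} runs given by \cite[Lemma~2]{ISV25}. That
correspondence is not part of the reachability theorem.

\runin{Related Work}
The representation of a \VR{} graph by an \HR{} graph with a forest of
auxiliary edges is due to Courcelle~\cite[Proposition~2.4]{Cou95}, and
its use for verification to~\cite{ISV25}. Our Lemma~\ref{lem:encode}
is a variant of their construction. Moving states between vertices is
also a known device: Angluin et al.~\cite{AADFP06} simulate population
protocols for cliques on connected graphs by swapping the states of
neighbours, and Alistarh et al.~\cite{AGR21} study the speed of such
simulations. In a clique, it does not matter where a state ends up. In
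a general \VR{} graph it does, and our marks serve to lead each state
back to its own vertex. They resemble the waiting routers
of~\cite{ISV25}. What we add is the observation that a reversible move
of the state itself can replace the whole routing protocol.

We refer to \cite{BJKKRVW15} for a survey of parameterized
verification, to \cite{AKRSV18} for topologies of bounded clique-width,
and to \cite{DMS26} for recent results on rendezvous over trees.

\runin{Notation}
We write $|A|$ for the size of a set $A$, $\uplus$ for disjoint union,
and $f : A \rightharpoonup B$ for a partial function with domain
$\dom(f)$. The empty function is $\emptyset$.

\section{Graphs}

This section and the next recall the model of \cite{ISV25}. Fix finite
sets $\PP$ of \emph{types}, $\Delta$ of \emph{edge labels} and $\Pi$ of
\emph{port labels}, each port label having a type. A \emph{graph} $G$
has a finite set $V_G$ of vertices and a set $E_G$ of edges
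$(v,\delta,w)$, where $\delta \in \Delta$ and $v \neq w$. Each vertex
has one type and at most one port label, which must be of that type. A
vertex labeled $\pi$ is a \emph{$\pi$-port}. Graphs are taken up to
isomorphism.

\subsection{Algebras}

The \VR{} operations are as follows:
\begin{itemize}
\item $\bullet\pi$ is the graph with one vertex, a $\pi$-port;
\item $G_1 \oplus G_2$ is the disjoint union;
\item $\add_{\delta,\pi,\pi'}(G)$, for $\pi \neq \pi'$, adds a
  $\delta$-edge from every $\pi$-port to every $\pi'$-port;
\item $\relab_f(G)$, for a type-preserving
  $f : \Pi \rightharpoonup \Pi$, replaces each port label $\pi$ by
  $f(\pi)$, and erases it if $\pi \notin \dom(f)$.
\end{itemize}
In the \HR{} algebra, a port label occurs on at most one vertex, and
ports are called \emph{sources}. The operations are $\bullet\pi$,
$\relab_f$ for injective $f$, and:
\begin{itemize}
\item $\vec{\delta}_{\pi,\pi'}$, for $\pi \neq \pi'$, is a single
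  $\delta$-edge from a $\pi$-source to a $\pi'$-source;
\item $G_1 \parallel G_2$ is the disjoint union, with equally labeled
  sources merged.\footnote{In \cite{ISV25}, $\oplus$ and $\parallel$
  may be indexed by the sorts of their arguments, that is, by the sets
  of port labels present. This makes no difference. Splitting each
  nonterminal into one copy per sort, and keeping the well-sorted
  instances of the rules, yields an equivalent grammar in which the
  indices can be erased or restored.}
\end{itemize}
The graph denoted by a ground term $\theta$ is written $\val(\theta)$.

\subsection{Grammars}

A \VR{} (resp.\ \HR) \emph{grammar} $\Gamma$ has finitely many rules
$X \to \theta$, where $X$ is a nonterminal and $\theta$ is a \VR{}
(resp.\ \HR) term that may contain nonterminals. Some nonterminals are
designated as \emph{axioms}. A derivation step replaces one occurrence
of $X$ by $\theta$. The language $\Lang(\Gamma)$ consists of the values
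of the ground terms derivable from the axioms.

\section{Parameterized Systems}

\subsection{Behaviors}

A \emph{process type} is a finite Petri net with a single token, in
which each transition $t$ moves the token from one place $\pre{t}$ to
one place $\post{t}$, and is either \emph{internal} or
\emph{observable}. From now on, $\PP$ is a finite set of pairwise
disjoint process types, $Q$ is the set of all their places, and
$\Delta$ is the set of pairs of their observable transitions. A
\emph{system} is a graph in which, for every edge $(v,(t,t'),w)$, the
transitions $t$ and $t'$ belong to the types of $v$ and $w$,
respectively. The set of systems without ports is $\Sys(\PP)$.

The behavior of a system $S$ is the Petri net that has a copy of the
type of each vertex, with observable transitions synchronized along the
edges. It always has exactly one token per vertex, so we describe its
markings as \emph{configurations}: maps $c$ that give each vertex $v$ a
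place $c(v)$ of its type, called its \emph{state}. The initial
configuration gives each vertex the initially marked place of its type.
A \emph{step} $c \leadsto c'$ fires one of the following and leaves all
other vertices unchanged:
\begin{itemize}
\item an internal transition $t$ of the type of a vertex $v$, which
  changes the state of $v$ from $\pre{t}$ to $\post{t}$;
\item an edge $(v,(t,t'),w)$, which changes the states of $(v,w)$ from
  $(\pre{t},\pre{t'})$ to $(\post{t},\post{t'})$.
\end{itemize}
A configuration is \emph{reachable} if finitely many steps lead to it
from the initial one.

\subsection{The Parametric Reachability Problem}

Let $\alpha$ be a first-order formula of arithmetic, with variables
from a set $\mathbb{X}$, and let $L : Q \rightharpoonup \mathbb{X}$ be
a \emph{labeling}. A configuration $c$ gives each variable $z$ the
value $\sum_{q \in L^{-1}(z)} |c^{-1}(q)|$.

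\begin{definition}
For a grammar $\Gamma$ with $\Lang(\Gamma) \subseteq \Sys(\PP)$, the
statement $\PRP_{\PP}(\Gamma,\alpha,L)$ holds if some
$S \in \Lang(\Gamma)$ has a reachable configuration whose values
satisfy $\alpha$.
\end{definition}

\section{Translating \VR{} to \HR{} Systems}

The following is \cite[Theorem~1]{ISV25}, with explicit bounds added.

\begin{theorem}\label{thm:main}
From $\PP$ one can compute a set $\PP^\HH$ of $|\PP|+1$ process types,
and from each labeling $L$ a labeling $L^\HH$ of their places, such
that the following holds. From every \VR{} grammar $\Gamma$ with
$\Lang(\Gamma) \subseteq \Sys(\PP)$ one can build an \HR{} grammar
$\Gamma'$ with $\Lang(\Gamma') \subseteq \Sys(\PP^\HH)$ such that, for
all $\alpha$ and $L$,
\[
\PRP_{\PP}(\Gamma,\alpha,L) \iff \PRP_{\PP^\HH}(\Gamma',\alpha,L^\HH).
\]
If $\Gamma$ uses $k$ port labels, then $\Gamma'$ uses at most
$2k+|\PP|$ source labels.
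\end{theorem}

All the new process types are copies of one net $N$. Its places are
$Q \uplus \{\free,\away\}$. Its transitions are those of all the types
in $\PP$, internal or observable as before, together with four fresh
observable transitions for each $q \in Q$:
\[
[q,\away], \qquad [\away,q], \qquad [\free,q], \qquad [q,\free].
\]
Here $[s,s']$ moves the token from $s$ to $s'$. The set $\PP^\HH$
consists of disjoint copies of $N$:
\begin{itemize}
\item for each $p \in \PP$, a type $\hat{p}$ that starts in the initial
  place of $p$; its vertices are called \emph{homes};
\item one type $r$ that starts in $\free$; its vertices are called
  \emph{relays}.
\end{itemize}
The labeling $L^\HH$ maps every copy of $q \in \dom(L)$ to $L(q)$ and
is undefined elsewhere. Since the type of a vertex determines which
copy of $N$ it runs, we use the same name for all copies of a place or
transition.

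A \emph{link} from $x$ to $y$ is the set of edges from $x$ to $y$ with
the following labels, for all $q \in Q$. Their effect on the states of
$(x,y)$ is shown on the right.
\[
\begin{array}{r@{\;=\;}l@{\qquad}r@{\;\leadsto\;}l}
\up_q   & ([q,\away],[\free,q]) & (q,\free) & (\away,q) \\[1mm]
\down_q & ([\away,q],[q,\free]) & (\away,q) & (q,\free)
\end{array}
\]

\begin{example}
Consider a complete bipartite system with edges labeled $(t,t')$, where
$t$ leads from $a$ to $a'$ and $t'$ from $b$ to $b'$. Link the homes of
one side to a relay $x$, those of the other side to a relay $y$, and
add the single edge $(x,(t,t'),y)$. A rendezvous between $v$ and $w$
becomes the following run, in which we list the states of $(v,x,y,w)$:
\[
(a,\free,\free,b) \leadsto^2 (\away,a,b,\away) \leadsto
(\away,a',b',\away) \leadsto^2 (a',\free,\free,b').
\]
\end{example}

\subsection{Proof of Theorem~\ref{thm:main}}

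Let $\Pi$ be the set of port labels of $\Gamma$. The \HR{} grammar uses
source labels $\pi$ and $\overline{\pi}$ of type $r$, for each
$\pi \in \Pi$, and $\sigma_p$ of type $\hat{p}$, for each $p \in \PP$.
Let $\link_{\sigma,\tau}$ be the composition of single-edge graphs that
forms one link from a $\sigma$-source to a $\tau$-source. Let $\new$
map each $\overline{\pi}$ to $\pi$ and be undefined elsewhere. For
$f : \Pi \rightharpoonup \Pi$ with $\dom(f) = \{\pi_1,\ldots,\pi_n\}$,
$n \geq 0$, put
\[
\lift_f(\eta) = \relab_\new\bigl(\eta \parallel
\link_{\pi_1,\overline{f(\pi_1)}} \parallel \cdots \parallel
\link_{\pi_n,\overline{f(\pi_n)}}\bigr).
\]
We translate \VR{} terms into \HR{} terms by setting $\HH(X)=X$ for
nonterminals, and
\begin{align*}
\HH(\bullet\pi) &= \relab_\new(\link_{\sigma_p,\overline{\pi}}),
  \quad\text{where $p$ is the type of $\pi$ in $\Gamma$,} \\
\HH(\theta_1 \oplus \theta_2) &= \HH(\theta_1) \parallel \HH(\theta_2), \\
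\HH(\relab_f(\theta)) &= \lift_f(\HH(\theta)), \\
\HH(\add_{\delta,\pi,\pi'}(\theta)) &=
  \lift_{\mathrm{id}_\Pi}\bigl(\HH(\theta) \parallel
  \vec{\delta}_{\pi,\pi'}\bigr).
\end{align*}
The value of a translated ground term is a system over $\PP^\HH$ made
of links and of \emph{$\Delta$-edges}, that is, edges between relays
with labels in $\Delta$. In such a system, we write $x \leq y$, and say
that $x$ is \emph{below} $y$, if a possibly empty path of links leads
from $x$ to $y$.

\begin{definition}
A system $G'$ made of links and $\Delta$-edges \emph{encodes} a graph
$G$ if:
\begin{enumerate}
\item[(a)] the links form a forest: they have no cycle, and each vertex
  has at most one outgoing link, leading to its \emph{parent};
  moreover, every parent is a relay;
\item[(b)] for each $p \in \PP$, the homes of type $\hat{p}$ are the
  vertices of $G$ of type $p$;
\item[(c)] for all $v,w \in V_G$, we have $(v,\delta,w) \in E_G$ iff
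  $G'$ has a $\Delta$-edge $(x,\delta,y)$ with $v \leq x$ and
  $w \leq y$;
\item[(d)] the sources of $G'$ have labels in $\Pi$ and no parent, and
  $v \in V_G$ is a $\pi$-port of $G$ iff it is below a $\pi$-source of
  $G'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:encode}
For every ground \VR{} term $\theta$, the system $\val(\HH(\theta))$
encodes $\val(\theta)$, and none of its $\Delta$-edges is incident to a
source.
\end{lemma}

\begin{proof}
We first observe:
\begin{quote}
$(*)$ If $G'$ encodes $G$, then $\lift_f(G')$ encodes $\relab_f(G)$ and
has no $\Delta$-edge incident to a source.
\end{quote}
Indeed, $\lift_f$ erases the old source labels and, for each
$\pi \in \dom(f)$, gives the old $\pi$-source its first parent, the new
$f(\pi)$-source. (A missing $\pi$-source is created, with no home below
it.) The new sources are fresh relays without parents or
$\Delta$-edges, so (a)--(c) persist. A home is below the new
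$\tau$-source iff it was below a $\pi$-source with $f(\pi)=\tau$, which
gives (d).

We now use induction on $\theta$. The translation of $\bullet\pi$ is a
single link from a home to the $\pi$-source, as required. The case of
$\relab_f$ is $(*)$.

For $\add_{\delta,\pi,\pi'}$, let $G'$ encode $G$. Composing $G'$ with
$\vec{\delta}_{\pi,\pi'}$ adds a $\delta$-edge from the $\pi$-source to
the $\pi'$-source, creating them if they are missing. By (d), the homes
below its two ends are the $\pi$-ports and the $\pi'$-ports of $G$. So
the result encodes $\add_{\delta,\pi,\pi'}(G)$, and we apply $(*)$ with
$f=\mathrm{id}_\Pi$.

For $\oplus$, let $G'_1$ and $G'_2$ be the translations of the
arguments. The composition $G'_1 \parallel G'_2$ merges only sources,
which are relays without parents. Hence a path of links that starts in
$G'_i$ stays in $G'_i$, and (a), (b) and (d) follow. No end of a
$\Delta$-edge is a source, so these ends are not merged and have the
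same homes below them as before. This gives (c) and the last assertion.
\qed
\end{proof}

For a system $S$ over $\PP$ or over $\PP^\HH$, let $\Count(S)$ be the
set of vectors $(|c^{-1}(q)|)_{q \in Q}$, where $c$ ranges over the
reachable configurations of $S$. Over $\PP^\HH$, all copies of $q$ are
counted together. The next lemma is proved in
Section~\ref{sec:simulate}.

\begin{lemma}\label{lem:simulate}
If $S'$ encodes $S \in \Sys(\PP)$, then $\Count(S') = \Count(S)$.
\end{lemma}

To prove Theorem~\ref{thm:main}, first give $\Gamma$ a fresh
nonterminal $Z$ as its only axiom, with a rule
$Z \to \relab_\emptyset(X)$ for each former axiom $X$. The language is
unchanged, because its systems have no ports. Let $\Gamma'$ have the
axiom $Z$ and a rule $X \to \HH(\theta)$ for each rule $X \to \theta$
of $\Gamma$. Each clause of $\HH$ uses each of its arguments exactly
once, so the derivations of the two grammars correspond step by step.
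Thus $\Lang(\Gamma)$ and $\Lang(\Gamma')$ consist of the systems
$\val(\theta)$ and $\val(\HH(\theta))$, respectively, for the same
ground terms $\theta$. The systems $\val(\HH(\theta))$ have no sources,
because their outermost operation is $\lift_\emptyset$. By
Lemmas~\ref{lem:encode} and~\ref{lem:simulate},
\[
\Count(\val(\HH(\theta))) = \Count(\val(\theta)).
\]
Under both $L$ and $L^\HH$, the value of a variable $z$ is the sum of
the entries of the count vector indexed by $L^{-1}(z)$. Hence $\alpha$
is satisfied by a reachable configuration on one side iff it is on the
other. All the constructions are effective, and the two bounds hold by
definition. \qed

\subsection{Proof of Lemma~\ref{lem:simulate}}\label{sec:simulate}

A \emph{trail} of a home $v$ is a possibly empty path of links starting
at $v$. Its last vertex is its \emph{head}. A configuration $d$ of $S'$
\emph{represents} a configuration $c$ of $S$ if there are pairwise
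vertex-disjoint trails, one for each home, such that
\[
d(x) = \begin{cases}
c(v)  & \text{if $x$ is the head of the trail of $v$,} \\
\away & \text{if $x$ is on a trail and is not its head,} \\
\free & \text{if $x$ is on no trail.}
\end{cases}
\]
In that case $d$ and $c$ have the same count vector. Taking each trail
to be a single vertex gives the representative $\hat{c}$, which agrees
with $c$ on the homes and has all relays $\free$. If $c$ is initial,
then so is $\hat{c}$. By induction on the length of a run, the two
facts below give $\Count(S') \subseteq \Count(S)$ and
$\Count(S) \subseteq \Count(S')$, respectively.

\medskip\noindent\textbf{Fact 1.}
\emph{If $d$ represents $c$ and $d \leadsto d'$, then $d'$ represents
either $c$ or some $c'$ with $c \leadsto c'$.}

\begin{proof}
There are four kinds of step.
\begin{itemize}
\item \emph{$\up_q$ on a link from $x$ to $y$.} Since $d(x)=q$, the
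  vertex $x$ is a head. Since $d(y)=\free$, the vertex $y$ is on no
  trail. Appending $y$ to the trail of which $x$ is the head shows that
  $d'$ represents $c$.
\item \emph{$\down_q$ on a link from $x$ to $y$.} Since $d(x)=\away$,
  some trail continues beyond $x$, necessarily to its unique parent
  $y$. Since $d(y)=q$, the vertex $y$ is the head of this trail.
  Removing $y$ shows that $d'$ represents $c$.
\item \emph{An internal transition $t$ at $x$.} Then $x$ is the head of
  the trail of some $v$ with $c(v)=\pre{t}$. As the types in $\PP$ are
  disjoint, $t$ belongs to the type of $v$ in $S$. Firing it at $v$
  gives $c'$, which $d'$ represents with the same trails.
\item \emph{A $\Delta$-edge $(x,(t,t'),y)$.} Then $x$ and $y$ are the
  heads of the trails of some $v$ and $w$ with $c(v)=\pre{t}$ and
  $c(w)=\pre{t'}$. By (c), $(v,(t,t'),w)$ is an edge of $S$. Firing it
  gives $c'$, which $d'$ represents with the same trails. \qed
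\end{itemize}
\end{proof}

\noindent\textbf{Fact 2.}
\emph{If $c \leadsto c'$, then $\hat{c} \leadsto^* \widehat{c'}$.}

\begin{proof}
An internal transition is fired at the home itself. Suppose that the
step fires an edge $(v,\delta,w)$. By (c), there is a $\Delta$-edge
$(x,\delta,y)$ with $v \leq x$ and $w \leq y$. The paths of links from
$v$ to $x$ and from $w$ to $y$ are disjoint. Otherwise, as parents are
unique, we would have $x \leq y$ or $y \leq x$. Then $v$ or $w$ would
be below both $x$ and $y$, and (c) would give a self-loop in $S$.

Apart from $v$ and $w$, the vertices on these two paths are relays by
(a), so they are $\free$ in $\hat{c}$. Move $c(v)$ up to $x$ and $c(w)$
up to $y$, fire $(x,\delta,y)$, and move the two resulting states back
down. This leads to $\widehat{c'}$. \qed
\end{proof}

\section{Conclusions and Future Work}

For finite-state processes with binary rendezvous, the reduction of
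parametric reachability from \VR{} to \HR{} grammars needs only a
forest along which states move reversibly. Corresponding systems reach
exactly the same count vectors, so the target formula plays no role in
the construction. We have not studied how the invariant and abstraction
methods of \cite{BIS23,BISV25} perform on the resulting systems. It
would be useful to compare their precision on our relays and on the
routers of \cite{ISV25}.

\end{document}
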